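# Random Projections Make Imputation Scores Nearly Proper without MAR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputation Scores (I-Scores) rank imputation methods from incomplete data alone. The density ratio I-Score works on random subsets of the variables and is proper if a form of missing at random (MAR) holds on each subset. Since discarding variables can destroy MAR, these projections have been regarded as a threat to propriety. We show that in high dimension they can instead make a mechanism nearly ignorable. Let the data have any law on $\mathbb R^d$ and let $K$ missingness patterns be drawn at random. An arbitrary mechanism, which may see both the patterns and the missing values, assigns a pattern to each row. With $\gamma=\log(K+1)$, the mean squared departure from MAR on projections of random size up to $L$ is $O\{\gamma/L+(\gamma/d)\log(e+d/\gamma)\}$. For discrete data under positivity conditions, the same rate bounds the margin by which any imputation can outscore the truth. Both terms are sharp. Thus $e^{o(d)}$ patterns are tolerated, whereas $\sqrt d$ patterns can defeat the same score if it keeps all observed variables. The bounds also cover every mechanism within $o(d)$ nats of independent masking. For these we give a score that needs no complete cases and no assumption on the data, and we show that no score can go beyond $o(d)$.

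*Keywords:* Ranking, Random Projections, Missing Not at Random, Ignorability, KL-Divergence.

## 1. Introduction

An analyst with incomplete data can choose among many imputation methods but cannot check them against the values that are missing. Näf et al. (2023) introduced Imputation Scores (I-Scores) for this situation. An I-Score is computed from the observed and the imputed data, and it is proper if no imputation scores higher than the true data. Their density ratio (DR) I-Score draws a random subset of the variables, called a projection, and compares imputed rows with rows that are complete on that subset.

The known guarantees rest on conditional independence. The DR I-Score is proper if a strengthened form of MAR holds on every projection (Näf et al., 2023, 2025). A projection may drop the very variables that explain the missingness, so Näf et al. (2023) describe a trade-off in which smaller projections gain power and endanger propriety. Their experiments, which use $d/2$ random patterns, show no clear loss of propriety although the condition is never checked.

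We ask: *what does a random projection do to a missingness mechanism?* We make no MAR assumption, not even for the full vector. Instead we measure a mechanism by one number $\gamma$, its information distance from independent masking. Every mechanism that chooses among $K$ random patterns and the complete pattern has $\gamma\le\log(K+1)$, however strongly it is missing not at random (MNAR). For projections that keep up to $L$ observed variables and a fixed number of missing ones, the answer is governed by

$$
r=\frac{\gamma}{L}+\frac{\gamma}{d}\log\Big(e+\frac d\gamma\Big). \tag{1.1}
$$

For every data distribution, MAR holds on the projection up to a mean squared error of order $r$. Under positivity conditions, the DR I-Score ranks the truth above every imputation whose error on the projections exceeds this order. Neither term of (1.1) can be improved.

The projection is essential here. If all observed variables are kept, both conclusions can fail with only $\sqrt d$ patterns. Discarding observed variables at random raises the tolerated number to $e^{o(d)}$. To our knowledge, these are the first propriety guarantees for an I-Score that assume neither an identifying restriction on the mechanism nor a structural model for the data.

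Section 2 fixes notation and Section 3 gives an example. Section 4 states the results and Section 5 draws consequences for the choice of projections. Section 6 reviews related work and Section 7 concludes. All proofs are in the Appendix.

## 2. Notation

Let $X\sim P^*$ be a complete row in $\mathbb R^d$ and $M\in\{0,1\}^d$ its pattern, with $M_j=1$ if $X_j$ is missing. Put $O(m)=\{j:m_j=0\}$. We write $\mathcal L$ for a law, $\mu f$ for $\int f\,d\mu$, $D$ for the KL divergence, $I$ for mutual information and $\mathrm{Ent}$ for Shannon entropy. When a random index set appears in a conditional law, the law is computed for a fixed set and the random set is substituted afterwards.

The mechanism may depend on a finitely valued *design* $\Xi$ that is independent of $X$ and common to all rows, such as a list of patterns. Put $W=(\Xi,M)$.

Given $\Xi$, let $P$ be the law of the observed row $(M,X_{O(M)})$. Let $\mathcal H_P$ be the set of joint laws of a completed row and its pattern that induce $P$. The true imputation $H^*\in\mathcal H_P$ is the law of $(X,M)$ given $\Xi$. The *defect* of a score $S$ is

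$$
\sup_{H\in\mathcal H_P}S(H,P)-S(H^*,P),
$$

so a score is proper when its defect is zero.

## 3. Motivating Example

Let $Z$ be a fair sign and $X_j=Z\xi_j$, where the $\xi_j$ are independent signs with mean $1/2$. If $Z=1$, delete each entry independently with probability $1/2$. If $Z=-1$, delete nothing. The pattern carries at most one bit about $X$. Yet in every column the missing entries have mean $1/2$ and the observed entries have mean $-1/6$. A small amount of information can thus bias all columns at once. Conditioning on a moderate number of observed variables removes most of this bias, because they reveal $Z$.

Now replace the second half of the variables by independent fair signs. When $Z=1$, delete the first half as a block with probability $1/2$. The pattern again carries at most one bit, but conditioning no longer helps, because every trace of $Z$ is hidden.

Two things should therefore be charged for: information about the data, and coordination among the entries of the pattern. We show next that these two charges control the bias for every $P^*$, whether or not it has a latent factor.

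## 4. Scores on Random Projections

### 4.1 The Budget of a Mechanism

For $\beta\in(0,1)$, let $\mathcal Q_\beta$ be the set of mixtures of product laws on $\{0,1\}^d$ in which every entry is observed with probability at least $\beta$.

**Definition 4.1 (Budget).** A mechanism has budget $\gamma>0$ if, for some $Q\in\mathcal Q_\beta$,

$$
I(X;W)+D(\mathcal L(M)\,\|\,Q)\le\gamma .
$$

We consider two settings.

**(F) Fixed mechanism.** The design is constant. The condition then reads $\mathbb E\,D(\mathcal L(M\mid X)\|Q)\le\gamma$. For example, the missingness rates may depend on an unobserved class with $N$ values, which costs $\log N$. For $\beta\le1/2$, arbitrary self-censoring of $s$ variables costs $s\log2$.

**(R) Random patterns.** The design is $\Xi=(m^1,\dots,m^K)$, with independent entries that are zero with probability $\beta$. Put $m^0=\mathbf 0$. Then $M=m^\kappa$, where $\kappa\in\{0,\dots,K\}$ has an *arbitrary* conditional law given $(X,\Xi)$.

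**Lemma 4.1.** *In setting (R), every mechanism has budget $\log(K+1)$.*

In setting (R) we always take $\gamma=\log(K+1)$.

### 4.2 Ignorability on a Random Projection

Fix integers $k,L\ge1$ with $L+k\le d/2$.

**Definition 4.2 (Random Projection).** Independently of each other and of $(X,W)$, draw a uniform permutation $\sigma$ of $\{1,\dots,d\}$ and a uniform $T\in\{0,\dots,L-1\}$. Put

$$
B=\{\sigma(1),\dots,\sigma(T)\}\cap O(M),\qquad J=\{\sigma(T+1),\dots,\sigma(T+k)\},\qquad A=B\cup J .
$$

The projection $A$ is used when $M_J=\mathbf 1$. It then consists of the observed variables $B$ and the $k$ missing variables $J$. Define

$$
\theta=\mathcal L(X\mid X_B,W),\qquad \nu=\mathcal L(X\mid X_B),
$$

with marginals $\theta_J$ and $\nu_J$. The law $\theta_J$ is the correct one for the missing values, while $\nu_J$ ignores the mechanism. Their equality is the MAR identity on $A$, required separately for each pattern.

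For every $k$-set $F$, fix a measurable function $f_F$ of $x_F$ with values in $[0,1]$. We measure the departure from MAR by

$$
\Delta=\mathbb E\big[1\{M_J=\mathbf 1\}\,(\theta f_J-\nu f_J)^2\big].
$$

**Proposition 4.1.** *For every $P^*$ and every mechanism with budget $\gamma$,*

$$
\Delta\le\Big(\frac{96}{\beta}\Big)^k\Big\{\frac{k\gamma}{2L}+26\,\frac\gamma d\log\Big(e+\frac d\gamma\Big)\Big\}.
$$

The chain rule shows that knowing the pattern helps little in predicting a further *observed* variable. The difficulty is to pass to the *missing* variables, since the mechanism selects which variables these are. We show that the set of variables whose bias exceeds a given level can be approximated by a set with a short description. A mechanism with a small budget cannot hide most of such a set, so bias among the missing variables forces bias among the observed ones.

### 4.3 Near Propriety

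Algorithm 1 of Näf et al. (2023) groups the rows by pattern and draws projections adapted to each pattern. With the projections above, and with patterns weighted by their frequency, its population version is

$$
S_{DR}(H,P)=-\mathbb E\Big[1\{M_J=\mathbf 1\}\,D\big(h_A(\cdot\mid M)\,\big\|\,p_A(\cdot\mid M_A=\mathbf 0)\big)\,\Big|\,\Xi\Big].
$$

Here $h_A(\cdot\mid m)$ is the law of the projected imputed rows with pattern $m$, and $p_A(\cdot\mid M_A=\mathbf 0)$ is the law of the projected rows that are complete on $A$.

Let $\theta^H$ be the analogue of $\theta$ under $H$. The error of an imputation is its squared total variation distance from the truth on the projection:

$$
\mathrm{err}(H)=\mathbb E\big[1\{M_J=\mathbf 1\}\,\mathrm{TV}^2(\theta^H_J,\theta_J)\,\big|\,\Xi\big].
$$

Density ratios require positivity. We assume that $X$ takes values in $\Sigma^d$ for a finite set $\Sigma$ and that, for some $\alpha,\delta>0$, all $x\in\Sigma^d$ and all $j$,

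$$
P^*(x_j\mid x_{-j})\ge\alpha,\qquad \mathbb P(M=\mathbf 0\mid X=x,\Xi)\ge\delta. \tag{4.1}
$$

**Proposition 4.2.** *Assume (4.1) and either setting (R), or setting (F) with $\gamma\ge\log 2$. There is a quantity $\varepsilon(\Xi)\ge0$ with $\mathbb E\,\varepsilon(\Xi)\le Cr$ such that*

$$
S_{DR}(H,P)\le S_{DR}(H^*,P)-\mathrm{err}(H)+\varepsilon(\Xi)\qquad\text{for all }H\in\mathcal H_P .
$$

*The constant $C$ depends only on $\alpha,\beta,\delta$ and $k$.*

In particular, the defect is at most $\varepsilon$. Any imputation that scores as well as the truth has error at most $\varepsilon$.

In setting (F), condition (4.1) can be removed by changing the score. Fix a probability measure $G$ on $\mathbb R^k$ and consider the weighted integrated quadratic distance (Thorarinsdottir et al., 2013),

$$
d_G^2(\lambda,\lambda')=\int\{\lambda((-\infty,z])-\lambda'((-\infty,z])\}^2\,dG(z).
$$

As a reference we take

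$$
\nu_J^\circ=\mathcal L\big(X_J\mid X_B,\;M_{\sigma(1)},\dots,M_{\sigma(T)},\;M_J=\mathbf 0\big),
$$

set to a fixed law wherever $M_J=\mathbf 0$ has conditional probability zero. It is determined by $P$. Define

$$
S_G(H,P)=-2\,\mathbb E\big[1\{M_J=\mathbf 1\}\,d_G^2(\theta_J^H,\nu_J^\circ)\big],
$$

and define $\mathrm{err}_G$ like $\mathrm{err}$, with $d_G$ in place of $\mathrm{TV}$.

**Proposition 4.3.** *There is an absolute constant $C$ such that in setting (F), for every law $P^*$ on $\mathbb R^d$ and every $H\in\mathcal H_P$,*

$$
S_G(H,P)\le S_G(H^*,P)-\mathrm{err}_G(H)+(C/\beta)^k\,r .
$$

### 4.4 Sharpness

In this subsection $k=1$, $\beta=1/2$, $X\in\{-1,1\}^d$ and $f_{\{j\}}(x)=(1+x_j)/2$. A *worst case* is a supremum over all $P^*$ and all mechanisms in setting (R) that satisfy (4.1) with $\alpha=1/4$ and $\delta=3/4$. The constants $c_0,c>0$ are absolute.

**Proposition 4.4.** *For $2\le K\le e^{c_0d}$ and every admissible $L$, the worst cases of $\Delta$ and of the expected defect of $S_{DR}$ are both at least $c\min(1,r)$.*

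Thus (1.1) is the exact order of the trade-off between projection size and propriety. Since $r$ decreases in $L$, one might expect that keeping all observed variables is safest. It is not.

**Proposition 4.5.** *Replace Definition 4.2 by $B=O(M)$ and $J=\{j\}$, with $j$ uniform.*

*(a) If $K\log(K+1)=o(\sqrt d)$, the worst case of $\Delta$ tends to zero.*

*(b) If $\max(2,\sqrt d)\le K\le e^{c_0d}$, the worst cases of $\Delta$ and of the expected defect of $S_{DR}$ are both at least $c$.*

In part (b), the mechanism picks a pattern whose observed variables only just reveal a hidden structure in the row. One further bit then changes the prediction of every missing variable. A random projection is drawn after the mechanism has acted, so the mechanism cannot aim at such a borderline set.

Finally, some limit on the budget is necessary for any score.

**Proposition 4.6.** *Let $0<\gamma\le d/2$. For every score $S$ there are a law and a mechanism in setting (F) with budget $\gamma$, and an $H\in\mathcal H_P$, such that $S(H,P)\ge S(H^*,P)$ and $\mathrm{err}(H)=\gamma/(4d)$.*

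For these data $\mathrm{err}=\mathrm{err}_G$ when $G$ is the point mass at zero. Propositions 4.3 and 4.6, with $L$ of order $d$, therefore give a threshold. A score that uniformly separates the truth from all imputations with non-vanishing error exists if and only if $\gamma=o(d)$.

## 5. Practical Aspects

### 5.1 Choice of Projections

The bounds favor projections with few missing variables and a random, larger number of observed ones. The first term of (1.1) is at most $\eta$ once $L\ge\gamma/\eta$, whatever the value of $d$. Increasing $L$ beyond $d/\log(e+d/\gamma)$ does not improve the order of the worst case. The implementation of Näf et al. (2023) also draws projections with many missing variables, and our bounds are not informative for those.

### 5.2 Simulated Missingness

Benchmarks often create missing values from a short list of random patterns. For $K=d/2$ and $L$ of order $d$, the rate is $r=O(\log^2d/d)$ under every mechanism. In high dimension such a benchmark is therefore nearly MAR on random projections, even if it was designed to be MNAR. A demanding test of robustness needs structured patterns or exponentially many random ones.

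## 6. Further Related Work

The closest work concerns the propriety of I-Scores. Näf et al. (2024) show that the condition used by Näf et al. (2023) is strictly stronger than MAR. Näf et al. (2025) weaken it to an extended MAR condition on each projection. They also introduce the energy-I-Score, which is proper under MAR and a further conditional independence. Yang et al. (2025) study criteria based on additional masking. Our assumption neither implies nor follows from MAR, since a MAR mechanism can have a budget of order $d$.

A second line of work relaxes MAR. Morikawa et al. (2026) study an exact normalization condition under which MAR-based procedures remain valid. Verchand et al. (2026) consider estimation when a fraction of the rows follows an arbitrary mechanism. The idea that many observed variables can stand in for a hidden cause of selection appears in latent factor approaches (Wang and Blei, 2019; Agarwal et al., 2023). Our results require no factor model and allow every row to be MNAR.

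Several of our tools come from elsewhere. Conditioning on a random number of random coordinates is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), and Proposition 4.5(a) is an application of it. Bounding selection bias by mutual information follows Russo and Zou (2016). Blanc and Valiant (2025) show that subsampling can neutralize an adaptive adversary who corrupts a sample.

Lemma A.1 adapts methods developed for restricted isometries. It combines multiplicative weights compression (Hardt and Rothblum, 2010) with the level sets of Bourgain (2014) and Haviv and Regev (2016). The use of one relative entropy potential across scales, which saves a logarithm, is the entropic descent of Burstein et al. (2026). We prove the version needed here, in which the sampled set may depend on the vector being sampled.

## 7. Discussion

Random projections were introduced into the DR I-Score to obtain more complete cases. We have shown that they also protect it against non-ignorable mechanisms, and we have determined the order of this protection.

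The results have limits. They concern population scores, and we report no simulations. The constants are too large to explain the experiments of Näf et al. (2023), where $d\le32$. Sharpness is proved for $k=1$ and $\beta=1/2$. The guarantees are averages over projections, so they do not cover a prespecified variable or the conditional law given all observed variables. Finally, block missingness of the kind shown in Section 3 has a large budget and is excluded.

## Appendix: Proofs

We use the Donsker–Varadhan inequality $\mu g\le D(\mu\|\lambda)+\log\lambda e^{g}$. Put $\phi_n(g)=g\log(e+n/g)$, with $\phi_n(0)=0$. This function is concave and increasing in $g$. It satisfies $g\le\phi_n(g)$ and $\phi_n(2g)\le2\phi_n(g)$.

### A.1 Proof of Lemma 4.1

Consider the law of $(X,\Xi,\kappa)$ under which $\kappa$ is uniform and independent of $(X,\Xi)$. The true law has density at most $K+1$ with respect to it. Under this comparison law, $W$ is independent of $X$ and has some law $Q_W$, and $M$ has a law $Q\in\mathcal Q_\beta$. By data processing,

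$$
\log(K+1)\ge D(\mathcal L(X,W)\|P^*\otimes Q_W)\ge I(X;W)+D(\mathcal L(M)\|Q).\qquad\square
$$

### A.2 From Observed to Missing Variables

Write $\bar\mu$ for the mean vector of a law $\mu$ on $[0,1]^n$.

**Lemma A.1.** *Fix $Q\in\mathcal Q_\beta$ on $\{0,1\}^n$, a law $\nu$ on $[0,1]^n$ and $a\in[0,1]^n$. Let $M$ be a random pattern and $\mu$ a random law on $[0,1]^n$, with any dependence between them. Suppose $D(\mathcal L(M)\|Q)\le g$ and $\mathbb E D(\mu\|\nu)\le g$. Then $b=\bar\mu-a$ satisfies*

$$
\beta\,\mathbb E\sum_jb_j^2\le96\,\mathbb E\sum_j(1-M_j)b_j^2+600\,\phi_n(g).
$$

*Proof. Step 1: sets of low entropy cannot be hidden.* For a fixed set $\Gamma$,

$$
\mathbb E_Q\,2^{-|\Gamma\cap O(M)|}\le(1-\beta/2)^{|\Gamma|}\le e^{-\beta|\Gamma|/2}.
$$

For a random set $\Gamma$,

$$
\mathbb ED(\mathcal L(M\mid\Gamma)\|Q)=D(\mathcal L(M)\|Q)+I(M;\Gamma)\le g+\mathrm{Ent}(\Gamma).
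$$

Applying Donsker–Varadhan conditionally on $\Gamma$ gives

$$
\beta\,\mathbb E|\Gamma|\le2\{\mathbb E|\Gamma\cap O(M)|+g+\mathrm{Ent}(\Gamma)\}. \tag{A.1}
$$

*Step 2: a short description of $\bar\mu$.* Put $s_\ell=2^{-\ell}$. Start from $\lambda=\nu$ and run stages $\ell=1,2,\dots$ as follows. While some $j$ has $|\bar\mu_j-\bar\lambda_j|>s_\ell$, take the first such $j$, let $\varsigma$ be the sign of $\bar\mu_j-\bar\lambda_j$, and replace $\lambda(dz)$ by the law proportional to $e^{\varsigma s_\ell z_j}\lambda(dz)$. By Hoeffding's lemma, this update lowers $D(\mu\|\lambda)$ by

$$
\varsigma s_\ell\bar\mu_j-\log\lambda e^{\varsigma s_\ell z_j}\ge s_\ell|\bar\mu_j-\bar\lambda_j|-s_\ell^2/8\ge s_\ell^2/2 .
$$

Every stage therefore terminates almost surely. Let $N_\ell$ be the vector of the $2n$ counts of the pairs $(j,\varsigma)$ used in stage $\ell$, and let $n_\ell$ be the expected sum of these counts. Then $\sum_\ell s_\ell^2n_\ell\le2g$.

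The law $\lambda^\ell$ at the end of stage $\ell$ satisfies $\|\bar\mu-\bar\lambda^\ell\|_\infty\le s_\ell$. Since the updates commute, it is a function of $N_1,\dots,N_\ell$.

A nonnegative integer variable with mean $x$ has entropy at most that of the geometric law with this mean, which is at most $x+x\log(1+1/x)$. By subadditivity and concavity,

$$
\mathrm{Ent}(N_\ell)\le n_\ell\{1+\log(1+2n/n_\ell)\}\le3\phi_n(n_\ell).
$$

Since $\sum_\ell s_\ell^2=1/3$ and $\phi_n(0)=0$, Jensen's inequality yields

$$
\sum_\ell s_\ell^2\,\mathrm{Ent}(N_1,\dots,N_\ell)\le\frac43\sum_\ell s_\ell^2\,\mathrm{Ent}(N_\ell)\le4\phi_n(2g)\le8\phi_n(g). \tag{A.2}
$$

*Step 3: level sets.* The set $\Gamma_\ell=\{j:|\bar\lambda^\ell_j-a_j|>2s_\ell\}$ is a function of $N_1,\dots,N_\ell$, and

$$
\{j:|b_j|>3s_\ell\}\subseteq\Gamma_\ell\subseteq\{j:|b_j|>s_\ell\}.
$$

For $|z|\le1$,

$$
z^2\le36\sum_\ell s_\ell^2\,1\{|z|>3s_\ell\},\qquad \sum_\ell s_\ell^2\,1\{|z|>s_\ell\}\le\tfrac43z^2 .
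$$

Apply (A.1) to $\Gamma_\ell$, multiply by $36s_\ell^2$, sum over $\ell$ and use (A.2). This gives

$$
\beta\,\mathbb E\sum_jb_j^2\le72\Big\{\tfrac43\,\mathbb E\sum_j(1-M_j)b_j^2+\tfrac g3+8\phi_n(g)\Big\}.\qquad\square
$$

We return to Definition 4.2. Let $U$ consist of $T$, the indices $\sigma(1),\dots,\sigma(T)$, the entries of $M$ at these indices, and $X_B$. Then $\nu$ is a function of $U$.

**Lemma A.2.** *Let $\mu$ be a law on $\mathbb R^d$ determined by $(U,W)$, with $\mathbb ED(\mu\|\nu)\le\gamma'$ for some $\gamma'\ge\gamma$. For each $k$-set $F$, let $a_F\in[0,1]$ be a function of $U$, and put $b_F=\mu f_F-a_F$. Then*

$$
\mathbb E\,b_J^2\le(96/\beta)^k\big\{\mathbb E[1\{M_J=\mathbf 0\}b_J^2]+26\,\phi_d(\gamma')/d\big\}.
$$

*Proof.* Write $j_i=\sigma(T+i)$ and $u_i=\mathbb E[b_J^2\prod_{l\le i}(1-M_{j_l})]$ for $0\le i\le k$. Fix $i\ge1$ and let $V=(U,(j_l,M_{j_l})_{l\ne i})$. Let $R$ be the set of indices not listed in $V$. It has size $n=d-T-k+1\ge d/2$, and $j_i$ is uniform on $R$ given $(V,X,W)$. For $j\in R$ put $F(j)=\{j_l:l\ne i\}\cup\{j\}$.

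Apply Lemma A.1 conditionally on $V$ to the pattern $M_R$, the vector $(a_{F(j)})_{j\in R}$, and the images of $\mu$ and $\nu$ under $x\mapsto(f_{F(j)}(x))_{j\in R}$. The conditional law $Q(\cdot\mid M_{R^c})$ again belongs to $\mathcal Q_\beta$. We may take

$$
g=D\big(\mathcal L(M_R\mid V)\,\|\,Q(\cdot\mid M_{R^c})\big)+\mathbb E[D(\mu\|\nu)\mid V].
$$

Condition on $T$ and the indices in $V$, which are independent of $(X,W)$. The set $B$ is then determined by $M_{R^c}$. By the chain rule, the first term of $g$ has expectation at most

$$
D(\mathcal L(M)\|Q)+I(M_R;X\mid M_{R^c})\le\gamma .
$$

Hence $\mathbb Eg\le2\gamma'$. Multiply the conclusion of Lemma A.1 by $n^{-1}\prod_{l<i}(1-M_{j_l})$, which is a function of $V$, and take expectations. By concavity of $\phi_d$,

$$
u_{i-1}\le(96/\beta)\{u_i+25\,\phi_d(\gamma')/d\}.
$$

Iterating over $i$ proves the claim. $\square$

### A.3 Proof of Proposition 4.1

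Fix $\sigma$ and a value $w$ of $W$ with pattern $m$. Put $B_t=\{\sigma(1),\dots,\sigma(t)\}\cap O(m)$ and

$$
D_t=D\big(\mathcal L(X_{B_t}\mid W=w)\,\|\,\mathcal L(X_{B_t})\big).
$$

This sequence is nondecreasing. It is bounded by $D(\mathcal L(X\mid W=w)\|P^*)$, whose average over $w$ is $I(X;W)\le\gamma$.

If $T=t$ and $m_J=\mathbf 0$, then $B_{t+k}=B_t\cup J$. By the chain rule and Pinsker's inequality, the conditional mean of $(\theta f_J-\nu f_J)^2$ is then at most $(D_{t+k}-D_t)/2$. Averaging over $t<L$, $\sigma$ and $w$ gives

$$
\mathbb E\big[1\{M_J=\mathbf 0\}(\theta f_J-\nu f_J)^2\big]\le\frac{k\gamma}{2L}. \tag{A.3}
$$

The chain rule also gives $\mathbb ED(\theta\|\nu)\le I(X;W)\le\gamma$. Apply Lemma A.2 with $\mu=\theta$, $a_F=\nu f_F$ and $\gamma'=\gamma$. $\square$

### A.4 Proof of Proposition 4.2

Put $\nu_J^0=\mathcal L(X_J\mid X_B,M_A=\mathbf 0,\Xi)$ and

$$
\mathcal D(H)=\mathbb E\big[1\{M_J=\mathbf 1\}D(\theta_J^H\|\nu_J^0)\mid\Xi\big].
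$$

All imputations agree on the law of $X_B$ given the pattern. As in Näf et al. (2023), the chain rule therefore gives

$$
S_{DR}(H,P)-S_{DR}(H^*,P)=\mathcal D(H^*)-\mathcal D(H). \tag{A.4}
$$

The triangle and Pinsker inequalities give $\mathrm{err}(H)\le\mathcal D(H)+\mathcal D(H^*)$. So the stated inequality holds with $\varepsilon=2\mathcal D(H^*)$.

By (4.1), every atom of $\nu_J^0$ has mass at least $\delta\alpha^k$, and there are at most $\alpha^{-k}$ atoms. Bound the KL divergence by the $\chi^2$ divergence and apply Proposition 4.1 to the indicators of the atoms. It then remains to show, for every family $(f_F)$, that

$$
\mathbb E\big[1\{M_J=\mathbf 1\}(\nu_J^0f_J-\nu f_J)^2\big]\le Cr. \tag{A.5}
$$

We apply Lemma A.2 as follows.

- In setting (F), take $\mu=\nu$, $a_F=\nu_F^0f_F$ and $\gamma'=\gamma$.
- In setting (R), take $\mu=\mathcal L(X\mid X_B,M=\mathbf 0,\Xi)$ and $a_F=\nu f_F$. Here $d\mu/d\nu\le1/\delta$, so we may use $\gamma'=\gamma+\log(1/\delta)\le C\gamma$.

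To bound the term with $M_J=\mathbf 0$, fix $\sigma$ and $w$, and hence the design and the sets $B_t$. Let $E_t$ be the event $\{M_{B_t}=\mathbf 0\}$ in setting (F) and $\{M=\mathbf 0\}$ in setting (R). For this design, put $\pi_t=\mathbb P(E_t\mid X_{B_t},\Xi)$. The events $E_t$ are nonincreasing, so under $P^*$ the process $\pi_t$ is a supermartingale with values in $[\delta,1]$.

Let $v_t=\mathrm{Var}^*(\pi_{t+k}\mid X_{B_t})$, where the star refers to $P^*$. If $T=t$ and $m_J=\mathbf 0$, Bayes' formula gives, in both settings,

$$
|b_J|=\frac{|\mathrm{Cov}^*(\pi_{t+k},f_J\mid X_{B_t})|}{\mathbb E^*[\pi_{t+k}\mid X_{B_t}]}\le\frac{\sqrt{v_t}}{\delta}.
$$

The function $\psi(z)=2-(1-z)^2$ increases from 1 to 2 on $[0,1]$. Hence

$$
\mathbb E^*[\psi(\pi_{t+k})\mid X_{B_t}]\le\psi(\pi_t)-v_t\le\psi(\pi_t)e^{-v_t/2}.
$$

It follows that $\mathbb E^*\exp(\frac12\sum_t v_t)\le2$ when $t<L$ runs through one residue class modulo $k$. By Donsker–Varadhan, the mean of this sum of the $v_t$ given $W=w$ is at most $2D(\mathcal L(X\mid W=w)\|P^*)+2\log2$. Summing over the classes and averaging gives

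$$
\mathbb E[1\{M_J=\mathbf 0\}b_J^2]\le\frac{2k(\gamma+\log2)}{\delta^2L}.
$$

Lemma A.2 now yields $\mathbb Eb_J^2\le Cr$, which proves (A.5) in setting (F).

In setting (R), we have $\nu_J^0=\mu_J$ unless some pattern $m^i$ with $i\ge1$ observes all of $A$. Suppose this happens and $M_J=\mathbf 1$. Then $\kappa\ge1$ and $i\ne\kappa$, and none of $\sigma(1),\dots,\sigma(T)$ is observed in $m^\kappa$ and missing in $m^i$. By a union bound over pairs of patterns, the probability of this event is at most

$$
\frac1L\sum_{t<L}\min\{1,K^2e^{-\beta(1-\beta)t}\}\le\frac{C\gamma}L .
$$

The integrand of (A.5) is at most one, so (A.5) follows. $\square$

### A.5 Proof of Proposition 4.3

Take $f_F=1\{x_F\le z\}$. On the event $M_J=\mathbf 0$ we have $\nu_J^\circ f_J=\mathbb E[\theta f_J\mid U,J,M_J=\mathbf 0]$. By Jensen's inequality, (A.3) therefore holds with $\nu_J^\circ$ in place of $\theta$.

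Apply Lemma A.2 with $\mu=\nu$ and $a_F=\nu_F^\circ f_F$. It shows that $\mathbb E(\nu f_J-\nu_J^\circ f_J)^2$ obeys the bound of Proposition 4.1. Combine this with Proposition 4.1 and integrate over $z\sim G$ to obtain $-2S_G(H^*,P)\le(C/\beta)^kr$. Finally, the triangle inequality gives $\mathrm{err}_G(H)\le-S_G(H,P)-S_G(H^*,P)$, and rearranging proves the claim. $\square$

### A.6 Proof of Proposition 4.4

The constructions here and in Section A.7 share a framework. We take $X_j=Y_j\xi_j$, where $Y$ is a vector of signs and the $\xi_j$ are i.i.d. signs with mean $\rho\le1/2$, independent of $Y$. Independently of everything else, $\kappa=0$ with probability $3/4$. Otherwise $\kappa=\kappa'$, specified below. Condition (4.1) then holds with $\alpha=1/4$ and $\delta=3/4$.

Let $\mathcal G$ be the event that none of $O(m^1),\dots,O(m^K)$ contains another. On $\mathcal G$, the value of $W$ determines $\kappa$. We have $\mathbb P(\mathcal G^c)\le K^2(3/4)^d$. Since $2\le K\le e^{c_0d}$, a small $c_0$ makes $d$ as large, and this probability as small, as we need.

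By Taylor's theorem, the KL divergence between signs with means $a,a'\in[-\rho,\rho]$ satisfies

$$
\frac{(a-a')^2}2\le \mathrm{kl}(a,a')\le\frac{(a-a')^2}{2(1-\rho^2)}. \tag{A.6}
$$

Write $J=\{j\}$. We give one construction for each term of $r$.

*The first term.* Draw codewords $y^1,\dots,y^K$ independently and uniformly from $\{-1,1\}^d$. They are parameters of $P^*$, and it suffices to prove each lower bound on average over them. Let $Z$ be uniform on $\{1,\dots,K\}$. Put $Y=y^Z$, $\kappa'=Z$ and $\rho^2=c_1\min(1,\log K/L)$, where $c_1$ is a small constant.

Condition on $M_j=1$, which has probability $1/8$. The pair $(B,j)$ is then independent of $Z$, $X$ and the codewords. Let $\omega_i=\mathbb P(Z=i\mid X_B)$, and let $\omega'$ be the probability vector proportional to $\omega_i\,\mathbb P(M_A=\mathbf 0\mid Z=i,\Xi)$. Then $\omega'_i\le\frac43\omega_i$. On $\mathcal G$, the means of $X_j$ under $\theta$, $\nu$ and $\nu^0_J$ are, respectively,

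$$
\rho y_j^Z,\qquad\rho\sum_i\omega_iy_j^i,\qquad\rho\sum_i\omega'_iy_j^i .
$$

A guess drawn from $\omega$ equals $Z$ with probability $\mathbb E\omega_Z$. For fixed $B$ and codewords, data processing gives

$$
D\big(\mathrm{Ber}(\mathbb E\omega_Z)\,\|\,\mathrm{Ber}(1/K)\big)\le I(Z;X_B)\le L\rho^2\le c_1\log K.
$$

The ratio $D(\mathrm{Ber}(2/3)\|\mathrm{Ber}(1/K))/\log K$ is bounded away from zero for $K\ge2$. A small $c_1$ thus forces $\mathbb E\omega_Z\le2/3$ and $\mathbb E\omega'_Z\le8/9$.

The letters $y_j^1,\dots,y_j^K$ are fair signs independent of $(Z,\omega,\omega')$. Hence

$$
\mathbb E\Big(y_j^Z-\sum_i\omega_iy_j^i\Big)^2\ge\mathbb E(1-\omega_Z)^2\ge\frac19,
$$

$$
\mathbb E\Big[\Big(y_j^Z-\sum_i\omega'_iy_j^i\Big)^2-\Big(\tfrac89y_j^Z-\sum_i\omega'_iy_j^i\Big)^2\Big]=\frac19\,\mathbb E\Big[\frac{17}9-2\omega'_Z\Big]\ge\frac1{81}.
$$

The integrands are bounded and $\mathbb P(\mathcal G^c)$ is small, so the first display gives $\Delta\ge c\rho^2$.

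On $\mathcal G$, let $H$ fill pattern $m^i$ with independent signs of means $\frac89\rho y_j^i$. By (A.4), (A.6) and the second display, the expected defect is at least

$$
\rho^2\{1/1296-C\rho^2-C\,\mathbb P(\mathcal G^c)\}\ge c\rho^2 .
$$

*The second term.* Put $\rho=1/2$ and $N=\lceil\log_4K\rceil$. Let $s\ge1$ be the largest integer with $2Ns2^s\le d$, so that $Ns\ge c\,\phi_d(\gamma)$. Form $2N2^s$ disjoint clusters of $s$ variables. Let $Y$ be constant on each cluster, with independent fair signs for the clusters and for the remaining variables.

A pattern *hides* a cluster if it observes none of its variables. It is *eligible* if it hides at least $N$ clusters and $Y=1$ on every cluster that it hides. Let $\kappa'$ be the first eligible index below $K$, and $\kappa'=K$ if there is none.

With probability at least $1/2$, at least half of the clusters are positive. Given such a $Y$, the patterns are eligible independently, each with probability at least

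$$
\tfrac12(1-2^{-s})^{N2^s}\ge\tfrac12\,4^{-N}\ge\frac1{8K}.
$$

The factor $1/2$ uses that $N$ is a median of $\mathrm{Bin}(N2^s,2^{-s})$. So the event $\mathcal E=\mathcal G\cap\{1\le\kappa<K\}$ has probability at least $c$.

On $\mathcal E$, let $j$ lie in a hidden cluster, which has probability at least $Ns/d$. The mean of $X_j$ is $1/2$ under $\theta$ and $0$ under $\nu$. Under $\nu_J^0$ it lies in $[-1/8,1/8]$, because rows with $\kappa=0$ have weight at least $3/4$. Thus $\Delta\ge cNs/d$.

Let $H$ replace the hidden clusters in the patterns $m^1,\dots,m^{K-1}$ by independent fair signs and keep all other true values. By (A.4) and (A.6), it gains at least $\frac12(\frac38)^2-\frac23(\frac18)^2>0$ at each such $j$, and nothing changes elsewhere. The expected defect is therefore at least $cNs/d$. $\square$

### A.7 Proof of Proposition 4.5

Write $O=O(M)$ and $b_j=\theta f_{\{j\}}-\nu f_{\{j\}}$.

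*(a)* Fix an integer $1\le s\le d$. If $M$ has at least $s$ missing entries, let $F$ be a uniform $s$-subset of them and put

$$
\iota=\log\frac{P^*(X_F\mid X_O)}{\prod_{j\in F}P^*(X_j\mid X_O)}.
$$

Otherwise put $\iota=0$. Pinsker's inequality, superadditivity of the KL divergence from a product law, and $\mathbb ED(\theta\|\nu)\le\gamma$ give

$$
2s(\Delta-s/d)\le\gamma+\mathbb E\iota.
$$

Let $\tilde{\mathbb E}$ refer to a uniform pattern independent of $X$. Summing over the $K$ patterns gives $\mathbb E\iota\le1+K\tilde{\mathbb E}(\iota-1)_+$. Since $(\iota-1)_+\le\iota-1+e^{-\iota}$ and $\tilde{\mathbb E}e^{-\iota}\le1$, we obtain $\mathbb E\iota\le1+K\tilde{\mathbb E}\iota$.

Let $h_t$ be the average conditional entropy of one variable given $t$ others. It is nonincreasing and lies in $[0,\log2]$. Therefore

$$
\tilde{\mathbb E}\iota=\sum_{t\le d-s}\binom dt2^{-d}\sum_{i<s}(h_t-h_{t+i})\le\frac{s^2}{\sqrt d}.
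$$

Hence $\Delta\le(\gamma+1)/(2s)+Ks/(2\sqrt d)+s/d$. Choosing $\gamma\ll s\ll\sqrt d/K$ proves (a).

*(b)* Use the framework of Section A.6 with $\rho=1/2$. Put $\tau=\frac38\log\frac32-\frac18\log2>0$ and $N=\lceil e^{\tau d}\rceil$. We again average over independent uniform codewords $y^1,\dots,y^N$. With probability $1/2$ the row is *coded*, meaning that $Y=y^Z$ with $Z$ uniform. Otherwise $Y$ is uniform on $\{-1,1\}^d$. Define

$$
\Lambda_z(O)=\prod_{j\in O}(1+y_j^zX_j/2).
$$

For a fixed set $O$, the posterior probability that the row is not coded, given $X_O$, is $N/(N+\sum_z\Lambda_z(O))$.

For a coded row, let $i_0$ be the first index in $\{1,\dots,K-1\}$ with

$$
8N\le\Lambda_Z(O(m^{i_0}))\le16N. \tag{A.7}
$$

Put $\kappa'=i_0$ if this index exists and $\sum_{z\ne Z}\Lambda_z(O(m^{i_0}))\le4N$. In all other cases put $\kappa'=K$.

We first show that $\mathcal E=\mathcal G\cap\{1\le\kappa<K\}$ has probability at least $c$. Let $d_\pm$ count the indices with $\xi_j=\pm1$. With probability at least $3/4$ we have $|d_+-3d/4|\le\sqrt d$. Given such a $\xi$, a random pattern has

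$$
\log\Lambda_Z=n_+\log\tfrac32-n_-\log2,
$$

with independent $n_\pm\sim\mathrm{Bin}(d_\pm,1/2)$. With probability at least $3/4$ we have $|n_--d_-/2|\le\sqrt d$. Since $3/2<2$, some integer value of $n_+$ then satisfies (A.7). By the choice of $\tau$, it lies within $C\sqrt d$ of $d_+/2$. By the local limit theorem, it has probability at least $c/\sqrt d$.

The patterns are independent and $K-1\ge\sqrt d/2$, so $i_0$ exists with probability at least $c$. The other codewords are independent of the row and of $\Xi$, and each of their $\Lambda_z$ has mean one. By Markov's inequality, the condition on their sum holds with conditional probability at least $3/4$. Thus $\mathbb P(\mathcal E)\ge c$.

The event $\mathcal E$ is determined by $W$. On $\mathcal E$, the index $Z$ is the unique maximizer of $\Lambda_z(O)$, so it is a function of $(X_O,W)$. Also on $\mathcal E$, the posterior probability above is at least $1/21$. The mean of a missing $X_j$ under $\nu$ is then at most $10/21$ in absolute value. By the tower property,

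$$
2\,\mathbb E\Big[1_{\mathcal E}\sum_{j\notin O}|b_j|\Big]\ge2\,\mathbb E\Big[1_{\mathcal E}\sum_{j\notin O}y_j^Zb_j\Big]\ge\mathbb E\Big[1_{\mathcal E}\sum_{j\notin O}\big(\xi_j-\tfrac{10}{21}\big)\Big].
$$

For each $i\ge1$, the sum $\sum_jm^i_j(\xi_j-\frac{10}{21})$ has mean $d/84$. By Hoeffding's inequality, all $K$ sums exceed $d/100$ except with probability $Ke^{-c'd}$, where $c'>0$ is absolute. For small $c_0$, the last display is therefore at least $cd$. The Cauchy–Schwarz inequality gives

$$
\Delta\ge\mathbb E[1_{\mathcal E}M_jb_j^2]\ge c.
$$

On $\mathcal G$, only rows with $\kappa=0$ are complete on $O\cup\{j\}$ when $j\notin O$, so $\nu_J^0=\nu_J$. The imputation that draws from $P^*(\cdot\mid X_O)$ then has $\mathcal D(H)=0$. By (A.4) and Pinsker's inequality, the expected defect is at least $2\,\mathbb E[1_{\mathcal E}M_jb_j^2]\ge c$. $\square$

### A.8 Proof of Proposition 4.6

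Put $\eta^2=2\gamma/d$. Consider two laws under which the pairs $(X_j,M_j)$ are i.i.d., $M_j$ is fair and the observed entries are fair signs. The missing entries have mean $0$ under the first law and mean $\eta$ under the second. Both laws induce the same $P$. Both have $\mathcal L(M)\in\mathcal Q_{1/2}$ and $I(X;M)\le d\eta^2/2=\gamma$.

Each law, viewed as an imputation, has error $\eta^2/8=\gamma/(4d)$ when the other is true. Take as the truth one with the smaller score. $\square$
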